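# The Least Coriolis Torque of n-DOF Lagrangian Attitude Models for Rigid Spacecraft with Unknown Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** Espíndola and Tang describe the attitude of a rigid spacecraft by a Lagrangian model in the four components of a unit quaternion, and their gain conditions grow with a bound on its Coriolis term. This paper determines how far that term can be reduced by any smooth choice of $n$ coordinates that depend on the attitude alone. Suppose that the principal axes are unknown and that the largest possible gap between principal moments is $\Delta>0$. The least worst-case Coriolis torque per squared angular rate is then $\Delta/2$ for $4\le n\le7$, and the quaternion model attains it. For $n=8$ the infimum is $\Delta/4$ and is not attained. For $n\ge9$ it is zero. For a compact family of inertia matrices, not all spherical, whose span contains the identity, removing the Coriolis torque takes exactly seven, eight or nine coordinates, according as the family shares three principal axes, one, or none. If the family spans all symmetric matrices, a constant inertia matrix requires nine coordinates even locally, and the only global choice of nine is the rotation matrix, up to an affine map.

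## 1 Introduction

Tracking controllers based on energy shaping start from a model $D(x)\ddot x+C(x,\dot x)\dot x=\bar\tau$ in which $D$ is positive definite and $\dot D-2C$ is skew-symmetric [2,3]. Adaptive and output-feedback designs commonly also need a bound $\|C(x,u)v\|\le k_{c_1}\|u\|\|v\|$, which the feedback gains must dominate.

A global model of the attitude of a rigid body needs more than three coordinates. Espíndola and Tang [1] built one on the unit quaternion and established the above properties in their Lemmas 2 and 3. The constant $k_{c_1}$ enters the gain conditions of both of their adaptive controllers. The coordinates do not involve the inertia matrix, which is what makes the model usable when the inertia is unknown.

Unlike Euler's gyroscopic torque, the Coriolis term depends on the coordinates, since $D\ddot x$ can absorb part of the gyroscopic torque. One may therefore hope to improve the model of [1] by warping the quaternion or adding a few coordinates. This paper shows that, when the principal axes are unknown, the worst-case Coriolis torque cannot be reduced at all with seven coordinates or fewer. An eighth coordinate brings it arbitrarily close to half its value, and a ninth removes it.

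### 1.1 Related works

Quaternion models appear earlier in [4,5,6]. It is classical that the nine entries of the rotation matrix give a constant inertia matrix, and this fact underlies natural coordinates in multibody dynamics [7] and constrained symplectic integrators [8]. These works derive particular models. The author is not aware of an earlier lower bound on the Coriolis term that covers all redundant coordinates.

In minimal coordinates, the inertia matrix can be made locally constant exactly when the kinetic-energy metric is flat [9]. In redundant coordinates and for one known body, a constant inertia matrix is an isometric immersion. Local ones of three-dimensional Lie groups into $\mathbb R^4$ are studied in [10]. A model without Coriolis torque corresponds to an affine immersion in the sense of [11]. Here one map must serve a whole family of bodies, and the size of the defect is also sought.

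Several classical tools are used. Maps with independent first and second derivatives are Nash's free maps [12]; see [13] for recent constructions from Lie groups in the critical dimension. The farthest-point argument goes back to Tompkins [14]. The cubic in Section 4.4 is the tensor used to represent rotations modulo tetrahedral symmetry, as in [15]. Ladder operators, logarithmic cutoffs and the degree bound for Killing tensors of flat space are standard.

### 1.2 Contributions

1. For compact families of bodies with unknown principal axes, the least Coriolis torque is found for every $n$. The model of [1] is optimal among all models with at most seven coordinates (Theorem 6). New eight-coordinate models approach half of its value, and no eight-coordinate model reaches half (Theorem 10).
2. For compact families whose span contains the identity, the least number of coordinates that removes the Coriolis torque is determined. Explicit seven- and eight-coordinate models are given for three known principal axes and for one, respectively (Theorem 11).
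3. For families that span all symmetric matrices, such as any neighborhood of a nominal inertia, the rotation matrix is shown to be the smallest global model with constant inertia matrix, and the only one of its size up to an affine map (Theorem 12).

These results concern the model. The closed-loop theorems of [1] are neither used nor extended, and no choice of coordinates removes the topological obstruction of [17].

### 1.3 Organization

Section 2 collects identities on the unit sphere. Section 3 defines the models and characterizes their Coriolis torques. Section 4 proves the lower bounds and matching constructions. Section 5 gives an example and Section 6 concludes. Two technical arguments are in the Appendixes.

### 1.4 Notations

The Euclidean norm and its induced norm are $\|\cdot\|$. The standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$, and $S(u)v=u\times v$. The space of symmetric $3\times3$ matrices is $\mathrm{Sym}$, and $\mathcal M\subset\mathrm{Sym}$ is a family of positive definite matrices. The imaginary unit is $\mathrm i$, and $\{X,Y\}=XY+YX$. Smooth means $C^\infty$.

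## 2 Rigid-Body Motion on the Unit Sphere

The attitude $q=[q_0,q_v^T]^T\in\mathcal S^3$ and the angular velocity $\omega$ obey

$$M\dot\omega+\omega\times M\omega=\tau,\qquad \dot q=\tfrac12J(q)\omega,\qquad J(q)=\begin{bmatrix}-q_v^T\\ q_0I_3+S(q_v)\end{bmatrix}.\tag{1}$$

Here $J(y)a$ is the quaternion product of $y$ and $(0,a)$. The rotation matrix of $q$ is $R$. Subtracting a multiple of $I_3$ from $M$ shows that

$$\|\omega\times M\omega\|\le\tfrac12\big(\lambda_{\max}(M)-\lambda_{\min}(M)\big)\|\omega\|^2.\tag{2}$$

Let $X_k$ be differentiation along the vector field $\frac12J(q)e_k$. Then $[X_1,X_2]=X_3$ cyclically, $X_k^2q=-q/4$ and $X_kR=RS(e_k)$. For $Z\in\mathrm{Sym}$ and $b\in\mathbb R^3$, define

$$P_{Z,b}=\sum_{k,l}Z_{kl}X_kX_l+\sum_kb_kX_k,\qquad g_M(Z)=\sum_{k,l}Z_{kl}\,e_k\times Me_l .$$

For a smooth map $x:\mathcal S^3\to\mathbb R^n$, put $A=[X_1x\ \ X_2x\ \ X_3x]$. Along any motion,

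$$\dot x=A\omega,\qquad \ddot x=P_{\omega\omega^T,\dot\omega}\,x,\qquad \tau=g_M(\omega\omega^T)+M\dot\omega.\tag{3}$$

Checking on $Z=\omega\omega^T$ and extending linearly gives

$$S\big(g_M(Z)\big)=MZ-ZM,\qquad P_{Z,b}R=R\big(Z-\operatorname{tr}(Z)I_3+S(b)\big).\tag{4}$$

Hence the operators $P_{Z,b}$ form a nine-dimensional space $\mathcal P$, and $P\mapsto PR(q)$ is a bijection from $\mathcal P$ onto $\mathbb R^{3\times3}$.

For complex-valued maps, set $H=\mathrm iX_3$ and $X_\pm=\mathrm iX_1\mp X_2$. A map $f$ has *weight* $\ell$ if $Hf=\ell f$. Weights add under multiplication.

**Properties of the operators $H$ and $X_\pm$:**

1. $[H,X_\pm]=\pm X_\pm$ and $[X_+,X_-]=2H$. Thus $X_\pm$ changes the weight by $\pm1$.
2. $X_1^2+X_2^2=H-X_+X_-$, $\ X_1^2-X_2^2=-\frac12(X_+^2+X_-^2)$ and $\{X_1,X_2\}=\frac{\mathrm i}2(X_+^2-X_-^2)$.
3. For $j>0$, define the elements of $\mathcal P$
$$K_0=X_1^2+X_2^2-\tfrac1jX_3^2,\quad K_1=\{X_3,X_1\}+(2j-1)X_2,\quad K_2=\{X_3,X_2\}-(2j-1)X_1 .$$
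If $f$ has weight $\ell$, then
$$\begin{aligned}K_0f&=(\ell+\ell^2/j)f-X_+X_-f,\\ K_1f&=(j-\ell)X_-f-(j+\ell)X_+f,\\ K_2f&=\mathrm i(j-\ell)X_-f+\mathrm i(j+\ell)X_+f.\end{aligned}\tag{5}$$
4. The vector $z=(z_1,z_2)=(q_0-\mathrm iq_3,\ q_1+\mathrm iq_2)$ has weight $\frac12$, and $\bar z$ has weight $-\frac12$. Moreover $X_+z=0$, $X_-\bar z=0$ and $X_-z=\mathrm i(-\bar z_2,\bar z_1)$.
5. If $2j$ is a positive integer, then $\rho=(z_1^{2j},z_1^{2j-1}z_2,\dots,z_2^{2j})^T$ has weight $j$, $X_+\rho=0$ and $X_+X_-^r\rho=r(2j-r+1)X_-^{r-1}\rho$. At every point, $\rho,X_-\rho,\dots,X_-^{2j}\rho$ is a basis of $\mathbb C^{2j+1}$.

Properties 1–4 follow by substitution, and the formula in Property 5 by induction. For the basis, note that $X_-^r\rho$ is the $r$th derivative of $\rho(z+tX_-z)$ at $t=0$. Since $z$ and $X_-z$ are independent, no nonzero homogeneous polynomial vanishes on this line, so these derivatives span $\mathbb C^{2j+1}$.

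## 3 The n-DOF Lagrangian Dynamics

**Definition 1 (n-DOF model):** An $n$-DOF model for $\mathcal M$ consists of one smooth embedding $x$ of $\mathcal S^3$ or $SO(3)$ into $\mathbb R^n$ and, for each $M\in\mathcal M$, smooth matrices $D_M(x)=D_M^T(x)>0$ and $C_M(x,u)$, the latter linear in $u$. Along every motion of (1), $\dot D_M-2C_M$ must be skew-symmetric and

$$D_M(x)\ddot x+C_M(x,\dot x)\dot x=\bar\tau\quad\text{with}\quad A^T\bar\tau=\tau.\tag{6}$$

The *Coriolis torque* and the *Coriolis gain* of the model are

$$c_M(q,\omega)=A^TC_M(x,A\omega)A\omega,\qquad \kappa=\sup\big\{\|c_M(q,\omega)\|:\ M\in\mathcal M,\ q\in\mathcal S^3,\ \|\omega\|=1\big\}.$$

The component of $\bar\tau$ in $\ker A^T$ is a constraint force and does not reach the spacecraft. The gain $\kappa$ measures a physical torque and is unchanged by affine changes of $x$. Since $c_M$ is quadratic in $\omega$, it can be written as $c_M(q)[\omega\omega^T]$ with $c_M(q)[\cdot]$ linear on $\mathrm{Sym}$.

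The analysis rests on the space of second-order relations satisfied by the coordinates,

$$\mathcal N(q)=\{P\in\mathcal P:\ Px(q)=0\}.$$

**Lemma 2 (Properties of the relations):** Let $x:\mathcal S^3\to\mathbb R^n$ be an immersion, and let $q_*$ maximize $\|x\|$.

1. $\dim\mathcal N(q)\ge9-n$, and every nonzero $P_{Z,b}\in\mathcal N(q)$ has $Z\ne0$.
2. For every nonzero $P_{Z,b}\in\mathcal N(q_*)$, the matrix $Z$ has a positive and a negative eigenvalue.
3. If $x$ belongs to a model, then
$$c_M(q)[Z]=g_M(Z)+Mb\qquad\text{for all }P_{Z,b}\in\mathcal N(q),\ M\in\mathcal M.\tag{7}$$

**Proof.** Item 1 holds because $\dim\mathcal P=9$ and $A$ has rank three.

At $q_*$ one has $x^TA=0$. Differentiating $\frac12\|x\|^2$ twice along a motion through $q_*$ with constant $\omega$ gives $x^TP_{\omega\omega^T,0}\,x\le-\|A\omega\|^2$. Hence $x^TP_{Z,b}\,x\ne0$ at $q_*$ for every nonzero semidefinite $Z$, which proves item 2.

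By (3) and (6), the identity $g_M(Z)+Mb=A^TD_MP_{Z,b}x+c_M(q)[Z]$ holds for all pairs $(Z,b)=(\omega\omega^T,\dot\omega)$. These pairs span $\mathrm{Sym}\times\mathbb R^3$, and item 3 follows. $\square$

For nondegenerate coordinates, (7) is the only restriction.

**Lemma 3 (Realization of a Coriolis torque):** Let $\mathcal M$ be compact, and let $x$ be an embedding of $\mathcal S^3$ or $SO(3)$ with $\mathcal Px(q)=\mathbb R^n$ for all $q$. Let $c_M(q)[Z]$ be smooth on that manifold, linear in $Z$ and in $M$, and satisfy (7). Then some model with coordinates $x$ has this Coriolis torque. Its matrices are defined on all of $\mathbb R^n$ and are linear in $(M,m_0)$, where $m_0$ is a constant. Moreover, $D_M$ is uniformly positive definite and has bounded derivatives.

**Proof.** By (7) and surjectivity, there is a unique $L_M(q)\in\mathbb R^{3\times n}$ with

$$L_MP_{Z,b}x=g_M(Z)+Mb-c_M(q)[Z]\qquad\text{for all }Z,b.\tag{8}$$

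It is smooth in $q$ and linear in $M$, and $L_MA=M$. With $A^\dagger=(A^TA)^{-1}A^T$, put

$$D_M=A^{\dagger T}L_M+L_M^TA^\dagger-A^{\dagger T}MA^\dagger+m_0(I_n-AA^\dagger).$$

Then $A^TD_M=L_M$. If $v=Aa+v'$ with $A^Tv'=0$, then

$$v^TD_Mv=a^TMa+2a^TL_Mv'+m_0\|v'\|^2 .$$

By compactness, one large $m_0$ makes this uniformly positive. Extend $D_M$ to a tubular neighborhood by nearest-point projection, and interpolate to $m_0I_n$ with a fixed cutoff function.

Let $C_M$ be the matrix of Christoffel symbols of the first kind of $D_M$, so that $\dot D_M=C_M+C_M^T$. On the image of $x$, the Lagrangian $\frac12\dot x^TD_M\dot x$ equals $\frac12\omega^TM\omega$. Equating the first variations of the two actions for variations tangent to the image gives

$$A^T(D_M\ddot x+C_M\dot x)=M\dot\omega+\omega\times M\omega,$$

which is (6). Subtracting (8) at $(\omega\omega^T,\dot\omega)$ identifies the Coriolis torque. $\square$

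**Remark 4 (Properties of the models):** The models of Lemma 3 keep the positivity, skew-symmetry, linear parametrization and Lipschitz bounds on which [1] relies. The constant $m_0$ plays the role of the artificial inertia there. The lower bounds below use only (6), so they hold even if positivity and skew-symmetry are dropped.

## 4 Optimal Model Design

### 4.1 Design Objective

In Sections 4.1–4.3 the principal axes are unknown. Precisely, $\mathcal M$ is compact and closed under $M\mapsto UMU^T$ for $U\in SO(3)$, and

$$\Delta=\max_{M\in\mathcal M}\big(\lambda_{\max}(M)-\lambda_{\min}(M)\big)>0 .$$

Examples are the set $\underline mI_3\le M\le\bar mI_3$ and the set of rotated copies of one body. The objective is to minimize $\kappa$ for a given $n$.

**Lemma 5 (Torque forced by one relation):** In any model, let $P_{Z,b}\in\mathcal N(q)$ be nonzero, and let $\lambda_1\ge\lambda_2\ge\lambda_3$ be the eigenvalues of $Z$. Then there are $M\in\mathcal M$ and a unit vector $\omega$ with

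$$\|c_M(q,\omega)\|\ge\frac\Delta2\cdot\frac{\lambda_1-\lambda_3}{|\lambda_1|+|\lambda_2|+|\lambda_3|}.\tag{9}$$

**Proof.** Let $u_1,u_2,u_3$ be right-handed orthonormal eigenvectors of $Z$. Some member of $\mathcal M$ has eigenvalues $m\pm\Delta/2$ and $m'$. Hence $\mathcal M$ contains both matrices

$$M_\pm=m(u_1u_1^T+u_3u_3^T)+m'u_2u_2^T\pm\tfrac\Delta2(u_1u_3^T+u_3u_1^T).$$

For these,

$$g_{M_\pm}(Z)=\sum_k\lambda_k\,u_k\times M_\pm u_k=\mp\tfrac\Delta2(\lambda_1-\lambda_3)u_2,$$

while $u_2^TM_\pm b=m'u_2^Tb$ does not depend on the sign. By (7), one of the two matrices gives $\|c_M(q)[Z]\|\ge\frac\Delta2(\lambda_1-\lambda_3)$. Since $c_M(q)[Z]=\sum_k\lambda_kc_M(q,u_k)$, some $\omega=u_k$ satisfies (9). $\square$

### 4.2 Models with at Most Seven Coordinates

**Theorem 6 (Optimality of the four-DOF model):** Let $\mathcal M$ be as in Section 4.1. In every model with $n\le7$, and at every attitude $q$, there are $M\in\mathcal M$ and a unit vector $\omega$ with $\|c_M(q,\omega)\|\ge\Delta/2$. The model of [1] has $\kappa=\Delta/2$. Thus the least gain is $\Delta/2$ for $4\le n\le7$.

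**Proof.** By Lemma 2, $\mathcal N(q)$ contains a plane. On the unit circle of that plane, the middle eigenvalue $\lambda_2(Z)$ is continuous and odd, so it vanishes somewhere. There the last fraction in (9) equals one.

The model of [1], written in $x=2q$, has $A=J(q)$ and $D_M=J(q)MJ^T(q)+m_0qq^T$. Therefore $A^TD_M\ddot x=MJ^T(q)\ddot x=M\dot\omega$, and $c_M=\omega\times M\omega$. By (2), $\kappa\le\Delta/2$. Appending constant coordinates covers $n=5,6,7$. $\square$

**Corollary 7 (Best constant $k_{c_1}$):** Let $\mathcal M=\{M:\underline mI_3\le M\le\bar mI_3\}$ and $n\le7$, and scale $x$ so that $\|A\|\le1$. If $\|C_M(x,u)v\|\le k_{c_1}\|u\|\|v\|$ at all attitudes and for all $M\in\mathcal M$, then $k_{c_1}\ge(\bar m-\underline m)/2$. Equality is attained with $x=2q$.

**Proof.** The bound follows from $\kappa\le k_{c_1}$. For equality, take $m_0=(\bar m+\underline m)/2$ and $\tilde M=M-m_0I_3$, so that the inertia matrix of [1] is $D_M=m_0I_4+J(q)\tilde MJ^T(q)$. Use the symmetric factorization

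$$C_M(x,u)v=\tfrac12\big(J(u)\tilde MJ^T(q)v+J(v)\tilde MJ^T(q)u\big).$$

The identity $J^T(q)J(\dot x)=S(\omega)$ gives (6), and $J^T(v)v=0$ gives skew-symmetry. Finally, $\|J(u)\|=\|u\|$ and $\|\tilde M\|\le(\bar m-\underline m)/2$. $\square$

**Remark 8 (Acceleration feedforward):** Consider a law $\bar\tau=D_M\ddot x_d+u$, where $x_d=x(q_d)$ and $u$ is arbitrary. During exact tracking, (6) forces $A^Tu=c_M(q_d,\omega_d)$. For $n\le7$ and every rate $\Omega$, some body and some uniform rotation at that rate therefore require a torque of at least $\frac\Delta2\Omega^2$ from $u$. A PD term, which vanishes at zero error, cannot supply it.

### 4.3 Models with Eight Coordinates

With eight coordinates, a single relation may remain. By (9) and Lemma 2, the most favorable one at $q_*$ has $Z$ close to $\operatorname{diag}(1,1,0)$, like $K_0$ for large $j$. The construction starts from a map $s$ annihilated by $K_0$, $K_1$ and $K_2$. A perturbation $w$ then destroys the last two relations at every attitude while barely moving the first.

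**Lemma 9 (Base map and perturbation):** Let $j\ge2$ be an integer. There is a linear map $\Pi:\mathbb C^{2j+1}\to\mathbb C^4$ such that $s=\Pi\rho$ has the following properties.

1. The vectors $s,X_-s,X_-^2s$ are everywhere independent over $\mathbb C$. The row vector $\nu$ defined by $\nu v=\det[s\ \ X_-s\ \ X_-^2s\ \ v]$ satisfies $X_+\nu=0$.
2. For every $\epsilon>0$ there is a smooth $w:\mathcal S^3\to\mathbb C^4$ of weight $\ell=4-3j$ with
$$\nu X_-w=1,\qquad|\nu w|\le\epsilon,\qquad|\nu X_+w|\le\epsilon.$$

**Proof.** See Appendix A. $\square$

**Theorem 10 (Eight-DOF models):** Let $\mathcal M$ be as in Section 4.1. Every eight-DOF model has $\kappa>\Delta/4$, and there are eight-DOF models with $\kappa$ arbitrarily close to $\Delta/4$.

**Proof.** *Lower bound.* By Lemma 2, $\mathcal N(q_*)$ has a nonzero element, and for it $\lambda_1>0>\lambda_3$. Then $|\lambda_2|<\lambda_1-\lambda_3=|\lambda_1|+|\lambda_3|$, so the right side of (9) exceeds $\Delta/4$.

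*Coordinates.* Fix $j$, and take $s$ and $w$ from Lemma 9. By (5), $K_0s=K_1s=K_2s=0$. Let $G_1,\dots,G_6$ be the operators

$$X_3,\quad X_3^2,\quad X_1,\quad X_2,\quad X_1^2-X_2^2,\quad\{X_1,X_2\}.$$

They map $s$ to

$$-\mathrm ijs,\quad-j^2s,\quad-\tfrac{\mathrm i}2X_-s,\quad\tfrac12X_-s,\quad-\tfrac12X_-^2s,\quad-\tfrac{\mathrm i}2X_-^2s,$$

which form a real basis of $\ker\nu$.

Since $X_+\nu=0$, one has $\nu X_+X_-w=X_+(\nu X_-w)=0$. Hence (5) gives, uniformly on $\mathcal S^3$ and with constants depending only on $j$,

$$\nu K_0w=O(\epsilon),\qquad\nu K_1w=4j-4+O(\epsilon),\qquad\nu K_2w=\mathrm i(4j-4)+O(\epsilon).\tag{10}$$

For small $\epsilon$, the vectors $G_1s,\dots,G_6s,K_1w,K_2w$ are therefore a real basis of $\mathbb C^4=\mathbb R^8$ at every point.

Fix such an $\epsilon$ and put $x=s+tw$. For small $t$, the vectors $G_1x,\dots,G_6x,K_1w,K_2w$ are still a basis. Expand

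$$K_0w=a_1K_1w+a_2K_2w+\sum_k\gamma_kG_kx$$

with real coefficients that are smooth in $(q,t)$. At $t=0$, applying $\nu$ and (10) shows that $a_1,a_2=O(\epsilon)$.

Now $K_rx=tK_rw$ for $r=0,1,2$. So for small $t>0$ one has $\mathcal Px(q)=\mathbb R^8$, and $\mathcal N(q)$ is spanned by

$$P_{Z_q,b_q}:=K_0-a_1K_1-a_2K_2-t\sum_k\gamma_kG_k .$$

Choosing first $\epsilon$ and then $t$ small makes $(Z_q,b_q)$ uniformly as close as desired to $(Z_*,0)$, where $Z_*=\operatorname{diag}(1,1,-1/j)$.

Surjectivity and this closeness persist under $C^2$-small changes of $x$. By Whitney's theorem, embeddings are $C^2$-dense among smooth maps from a compact three-manifold to $\mathbb R^n$ when $n\ge7$ [16, Ch. 2]. Thus $x$ may be taken to be an embedding.

*Coriolis torque.* With $\Sigma=\operatorname{diag}(1,1,-1)$, define

$$c_M(q)[Z]=\frac{\operatorname{tr}(\Sigma Z)}{\operatorname{tr}(\Sigma Z_q)}\big(g_M(Z_q)+Mb_q\big).$$

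This satisfies (7), so Lemma 3 provides a model. For unit $\omega$, $|\operatorname{tr}(\Sigma\omega\omega^T)|\le1$. Also $\operatorname{tr}(\Sigma Z_*)=2+1/j$. Since $g_M(I_3)=0$, one has $g_M(Z_*)=-(1+1/j)\,e_3\times Me_3$. By (2) and compactness of $\mathcal M$, the gain is at most

$$\frac\Delta2\cdot\frac{j+1}{2j+1}$$

plus an arbitrarily small error. Letting $j\to\infty$ completes the proof. $\square$

### 4.4 Models without Coriolis Torque

The family need no longer be closed under rotations. A *common axis* is a line of eigenvectors of every $M\in\mathcal M$. If there are two common axes, the plane they span is invariant, and the family is diagonal in one orthonormal frame. If every $M$ is a multiple of $I_3$, the quaternion model already has $\kappa=0$.

**Theorem 11 (Least number of coordinates):** Let $\mathcal M$ be compact, have $I_3$ in its linear span, and contain a matrix that is not a multiple of $I_3$. The least $n$ for which a model with $\kappa=0$ exists is

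- $9$ if there is no common axis,
- $8$ if there is exactly one,
- $7$ if there is more than one.

The three models exist without the assumption on the span.

**Proof.** *Lower bounds.* Let $\kappa=0$ and $P_{Z,b}\in\mathcal N(q)$. By (7), $g_M(Z)+Mb=0$ for all $M$ in the span of $\mathcal M$. Taking $M=I_3$ gives $b=0$. By (4), $Z$ then lies in the space $\mathcal Z$ of symmetric matrices that commute with all of $\mathcal M$. This space contains $I_3$, which Lemma 2 excludes at $q_*$. Therefore

$$9-n\le\dim\mathcal N(q_*)\le\dim\mathcal Z-1.\tag{11}$$

A nonscalar $Z\in\mathcal Z$ has a simple eigenvalue, and each simple eigenvalue gives a common axis. Hence $\dim\mathcal Z=1$ with no common axis and $\dim\mathcal Z=2$ with exactly one. For a diagonal family $\dim\mathcal Z=3$, unless all bodies are axisymmetric about the same axis. Thus (11) gives the stated bounds except in the axisymmetric case, which is treated in Appendix B.

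For the upper bounds, choose the body frame so that $e_3$, or all three $e_k$, are common axes, as the case may be. Each construction applies Lemma 3 with $c_M=0$.

*Nine coordinates.* For $x=R$, (4) gives $\mathcal N(q)=0$.

*Eight coordinates.* Take $\rho$ of degree three and

$$x=X_-\rho\in\mathbb C^4 .$$

This map has weight $\frac12$, $X_+x=3\rho$, and $X_+x,\ x,\ X_-x,\ X_-^2x$ is a complex basis. The real span $\mathcal Px$ contains the following lines.

- $X_3x$ and $X_3^2x$ span $\mathbb Cx$.
- By (5) with $j=\ell=\frac12$, the vectors $\{X_3,X_1\}x$ and $\{X_3,X_2\}x$ span $\mathbb CX_+x$.
- Modulo that line, $X_1x$ and $X_2x$ span $\mathbb CX_-x$.
- $(X_1^2-X_2^2)x$ and $\{X_1,X_2\}x$ span $\mathbb CX_-^2x$.

Hence $\mathcal Px=\mathbb R^8$. Since $(X_1^2+X_2^2)x=\frac12x-4x$ and $X_3^2x=-\frac14x$, the only relation, up to scale, has $Z=\operatorname{diag}(1,1,-14)$ and $b=0$. This $Z$ commutes with $\mathcal M$, so (7) holds.

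To see that $x$ is injective, identify $\rho$ with the cubic form $(z^T\eta)^3$ in $\eta\in\mathbb C^2$. Then $x=3(z^T\eta)^2\big((X_-z)^T\eta\big)$. Its double factor determines $z$ up to a phase, and multiplying $z$ by a phase multiplies $x$ by the same phase.

*Seven coordinates.* Identify $\mathbb R^7$ with the harmonic cubic forms in $\eta\in\mathbb R^3$. Put $y=R^T\eta$ and $f(q)=y_1y_2y_3$. From $X_ky=y\times e_k$,

$$X_3^2f=-4f,\qquad X_3f=y_3(y_2^2-y_1^2),\qquad\{X_1,X_2\}f=y_3(3y_1^2+3y_2^2-2y_3^2),$$

and cyclically. The form $f$ and the six forms of the last two types are independent, so $\mathcal Pf=\mathbb R^7$.

The map $f$ is not injective. However, $X_1^2-X_2^2$ and $X_2^2-X_3^2$ annihilate both $f$ and $q$. Hence for every small linear map $T:\mathbb R^4\to\mathbb R^7$, the coordinates

$$x=f(q)+Tq$$

satisfy $\mathcal Px=\mathbb R^7$, and these two operators span $\mathcal N(q)$. They have diagonal $Z$ and $b=0$, so (7) holds.

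On the set $q\ne q'$, the map $(T,q,q')\mapsto f(q)-f(q')+T(q-q')$ is a submersion. Its zero set has dimension $28+6-7=27$, so its projection to the 28-dimensional space of matrices $T$ has measure zero. Almost every small $T$ therefore gives an embedding. $\square$

### 4.5 Models with a Constant Inertia Matrix

For $E=\frac12\operatorname{tr}(M)I_3-M$, one has the classical identity $\omega^TM\omega=\operatorname{tr}(\dot RE\dot R^T)$. Thus $x=R$ has a constant inertia matrix, which is positive definite when the principal moments satisfy the strict triangle inequalities.

**Theorem 12 (Minimality and uniqueness of the rotation matrix):** Let $\mathcal M$ span $\mathrm{Sym}$, and let $x:\mathcal U\to\mathbb R^n$ be smooth on a nonempty open set $\mathcal U\subset\mathcal S^3$. Suppose that for each $M\in\mathcal M$ there is a constant symmetric $D_M$ with $\dot x^TD_M\dot x=\omega^TM\omega$ along all motions in $\mathcal U$. Then $n\ge9$. If $n=9$ and $\mathcal U=\mathcal S^3$, then $x$ is an invertible affine function of $R$.

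**Proof.** Take a basis of $\mathrm{Sym}$ from $\mathcal M$, and extend $M\mapsto D_M$ linearly from that basis. Define a constant $\mathrm{Sym}$-valued symmetric bilinear form $B$ on $\mathbb R^n$ by

$$\operatorname{tr}\big(E\,B(u,v)\big)=u^TD_{\operatorname{tr}(E)I_3-E}\,v\qquad\text{for all }E\in\mathrm{Sym}.$$

With $B_0(Y,Y')=\frac12(Y^TY'+Y'^TY)$, the hypothesis reads $B(\dot x,\dot x)=B_0(\dot R,\dot R)$.

Let subscripts denote partial derivatives in a chart. Polarization and the Christoffel combination of first derivatives give

$$B(x_k,x_r)=B_0(R_k,R_r),\qquad B(x_{ik},x_r)=B_0(R_{ik},R_r).\tag{12}$$

By (4), the nine matrices $R_k$, $R_{ik}$ form a basis. Hence there is a unique linear map $T(q):\mathbb R^{3\times3}\to\mathbb R^n$, smooth in $q$ and independent of the chart, with $x_k=TR_k$ and $x_{ik}=TR_{ik}$. By (12),

$$B(TY,x_r)=B_0(Y,R_r)\qquad\text{for all }Y.\tag{13}$$

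The expression $v^TB_0(Y,RS(c))v=(R^TYv)^T(c\times v)$ vanishes for all $c,v$ only if every $v\ne0$ is an eigenvector of $R^TY$. Thus

$$B_0(Y,R_r)=0\ \text{ for all }r\quad\Longrightarrow\quad Y\in\mathbb RR.\tag{14}$$

In particular $\ker T\subset\mathbb RR$, and $T$ has rank at least eight.

*Where $T$ is onto, it is invertible.* At such a point, choose the chart so that $R_r=RS(e_r)$ there. Write $x_{ikl}=T(R_{ikl}+\sigma_{ikl})$ with $\sigma$ symmetric in its indices. Differentiating the second identity in (12) and using (13) gives

$$\beta_{iklr}:=B(x_{ik},x_{lr})-B_0(R_{ik},R_{lr})=-B_0(\sigma_{ikl},R_r).\tag{15}$$

The middle expression is symmetric in $l,r$, and the last is symmetric in $i,k,l$. So $\beta$ is a fully symmetric four-linear form with values in $\mathrm{Sym}$.

Put $\phi(a,c)=c^T\beta(a,a,a,a)c$. Since $S(c)c=0$, (15) gives $c^T\beta(a,a,a,c)c=0$ for all $a,c$. Thus $\phi(\cdot,c)$ is constant in the direction $c$, and $\phi(a,c)=\phi(a-c,c)$. Taking $c=a+tb$ yields

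$$\phi(a,a+tb)=t^4\phi(b,a+tb).$$

The left side has degree at most two in $t$, so it vanishes. Hence $\beta=0$. Together with (12), this gives

$$B(TY,TY)=Y^TY\qquad\text{for all }Y,\tag{16}$$

so $T$ is injective. If $n\le8$, then $T$ is onto and cannot be injective. Therefore $n\ge9$.

*Uniqueness.* Let $n=9$ and $\mathcal U=\mathcal S^3$. The map $x$ is an immersion because $A^TD_MA=M$. By Lemma 2, $-2TR=P_{I_3,0}\,x\ne0$ at $q_*$, so $T(q_*)$ is invertible.

On the open set where $T$ is invertible, $\beta=0$, and (14)–(15) give $\sigma_{ikl}\in\mathbb RR$. Differentiating the definition of $T$ gives $T_lR_k=0$ and $T_lR_{ik}=T\sigma_{ikl}$. Hence $T_lY=\alpha_l(Y)\,TR$ for some linear functional $\alpha_l$. Differentiating (16) now gives $\alpha_l(Y)B_0(R,Y)=0$ for all $Y$, so $\alpha_l=0$.

Thus $T$ is locally constant wherever it is invertible. The set where $T=T(q_*)$ is then open and closed, and so equals $\mathcal S^3$. Consequently $x-T(q_*)R$ is constant. $\square$

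## 5 Example

The spacecraft simulated in [1] has principal moments $\frac{10}{\sqrt{14}}(1,2,3)$ kg m², so $\Delta=20/\sqrt{14}$ kg m². If its principal axes are unknown, Theorems 6, 10 and 11 give the following values.

| Coordinates | Least worst-case Coriolis torque at 1 rad/s | Attained by |
|---|---|---|
| 4 to 7 | $10/\sqrt{14}\approx2.67$ N m | the quaternion model |
| 8 | $5/\sqrt{14}\approx1.34$ N m | no model (infimum) |
| 9 or more | $0$ | the rotation matrix |

If instead the axes are known and each moment is uncertain within a small interval, Theorem 11 shows that seven coordinates are necessary and sufficient to remove the Coriolis torque.

This body also shows that an assumption on the family is needed. Its moments are those of a flat plate, with $E=\frac{10}{\sqrt{14}}\operatorname{diag}(2,1,0)$. If $M$ is known exactly, the first two columns of $R$ give a six-DOF model with a constant inertia matrix.

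## 6 Conclusions

The Coriolis torque of a Lagrangian attitude model is governed by the second-order differential relations among its coordinates. For bodies with unknown principal axes, this gives the exact values $\Delta/2$, $\Delta/4$ and $0$ for four to seven, eight, and at least nine coordinates. In this sense the model of [1] cannot be improved without doubling its dimension.

The lower bounds concern smooth coordinates that depend only on the attitude and are shared by a family of bodies. For a single known body, seven coordinates always suffice to remove the Coriolis torque, but the least number is not determined here.

## A Proof of Lemma 9

*Choice of $\Pi$.* By Property 5, the map $(\Pi,q)\mapsto[s\ \ X_-s\ \ X_-^2s]\in\mathbb C^{4\times3}$ is a submersion. The matrices of rank at most two form finitely many submanifolds of real codimension at least four. Since $\dim\mathcal S^3=3$, their preimage projects to a set of maps $\Pi$ of measure zero.

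Put $W=\nu X_-^3s$. At a fixed point of the circle $z_1=0$, the value of $W$ is a nonzero polynomial in $\Pi$, again by Property 5. Fix $\Pi$ such that the rank is three everywhere and $W\ne0$ at that point.

In the determinants defining $\nu$ and $W$, the derivation $X_+$ annihilates $s$ and sends each column $X_-^rs$ to a multiple of the preceding one. Hence $X_+\nu=0$ and $X_+W=0$, which proves item 1. The weights of $\nu$ and $W$ are $3j-3$ and $4j-6$.

*Zeros of $W$.* The orbits of $X_3$ are the circle $z_1=0$ and the circles on which $\zeta=z_2/z_1$ is constant. A function that has a weight has constant modulus on each orbit, and one of weight zero is a function of $\zeta$ where $z_1\neq0$. By Property 4,

$$X_+\zeta=X_-\bar\zeta=0,\qquad X_-\zeta=\mathrm i/z_1^2,\qquad X_+\bar\zeta\ne0 .$$

So $W=z_1^{8j-12}F(\zeta)$ with $F$ entire. Since $W\ne0$ near the circle $z_1=0$, the function $F$ has finitely many zeros $\zeta_1,\dots,\zeta_N$.

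Away from these zeros, $X_-^2s/W$ satisfies item 2 with $\epsilon=0$. It remains to repair this map near the zeros.

*Local solution.* For each $r$, choose a constant $v\in\mathbb C^4$ with $\nu v\ne0$ on the circle $\zeta=\zeta_r$. Seek $w_r=\bar z_1^{\,6j-8}\,\Psi(\zeta)\,v$, which has weight $\ell$ for any smooth $\Psi$. Then

$$\nu X_-w_r=\bar z_1^{\,6j-8}(\nu v)(X_-\zeta)\,\partial_\zeta\Psi .$$

The coefficient of $\partial_\zeta\Psi$ has weight $\ell+(3j-3)-1=0$. It is therefore a nonvanishing real-analytic function of $\zeta$ near $\zeta_r$. Expand its reciprocal in powers of $\zeta-\zeta_r$ and $\bar\zeta-\bar\zeta_r$, and define $\Psi$ by integrating term by term in the first variable.

Then $\nu X_-w_r=1$ near the circle, and $\nu w_r$ is $\zeta-\zeta_r$ times a smooth function. Since $X_+\zeta=0$,

$$|\nu w_r|+|X_+(\nu w_r)|=O(|\zeta-\zeta_r|).\tag{17}$$

*Gluing.* Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For small $\delta>0$, put

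$$\chi_r=\chi\!\left(\frac{\log|\zeta-\zeta_r|}{\log\delta}\right).$$

The functions $\chi_r$ have disjoint supports in $|\zeta-\zeta_r|\le\delta$ and equal one for $|\zeta-\zeta_r|\le\delta^2$. They satisfy $|\zeta-\zeta_r|\,|X_+\chi_r|=O(1/|\log\delta|)$. Define

$$w_0=\sum_r\chi_rw_r,\qquad w=w_0+\frac{1-\nu X_-w_0}{W}\,X_-^2s .$$

The numerator has weight zero and vanishes near every zero of $W$. So $w$ is smooth and has weight $(j-2)-(4j-6)=\ell$.

From $\nu X_-^2s=0$ and $\nu X_-^3s=W$, it follows that $\nu X_-w=1$ and $\nu w=\sum_r\chi_r\,\nu w_r$. By (17),

$$\nu w=O(\delta),\qquad\nu X_+w=X_+(\nu w)=O\big(\delta+1/|\log\delta|\big).$$

Taking $\delta$ small proves item 2. $\square$

## B The Axisymmetric Case of Theorem 11

Let the symmetry axis be $e_3$, and suppose that $n\le6$. By the first part of the proof of Theorem 11, each $\mathcal N(q)$ lies in

$$\mathcal B=\operatorname{span}\big(X_1^2,\ X_2^2,\ \{X_1,X_2\},\ X_3^2\big),$$

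and it has dimension at least three. Hence $\dim\mathcal Bx\le1$. By Lemma 2, $\xi=-(X_1^2+X_2^2)x$ is nonzero near $q_*$, so $\mathcal Bx=\mathbb R\xi$ there. The rest of the argument takes place near $q_*$.

Put $x_0=Hx$, $x_\pm=X_\pm x$ and $y_\pm=X_\pm Hx$. Since $\mathcal N(q)\subset\mathcal B$, the six vectors $\xi,x_0,x_\pm,y_\pm$ are independent in $\mathbb C^n$. For some smooth complex function $p$,

$$X_+x_+=p\xi,\quad X_-x_-=\bar p\xi,\quad X_\pm x_\mp=\xi\pm x_0,\quad Hx_\pm=y_\pm\pm x_\pm,\quad Hx_0\in\mathbb R\xi .$$

By Lemma 2, the vector

$$(\cos\theta\,X_1+\sin\theta\,X_2)^2x=-\tfrac12\big(1+\operatorname{Re}(e^{-2\mathrm i\theta}p)\big)\xi$$

is nonzero at $q_*$ for every $\theta$. Thus $\mu=1-|p|^2>0$ near $q_*$.

Let $\eta_\pm=2x_\pm\pm3y_\pm$. Applying $[X_+,X_-]=2H$ to $x_\pm$ gives $X_+\xi-X_-(p\xi)=\eta_+$ and $X_-\xi-X_+(\bar p\xi)=\eta_-$. Hence, modulo $\xi$,

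$$\mu X_+\xi\equiv\eta_++p\eta_-,\qquad\mu X_-\xi\equiv\eta_-+\bar p\eta_+.\tag{18}$$

In particular, $X_\pm\xi$ lies in $\mathcal E=\operatorname{span}(\xi,\eta_+,\eta_-)$.

Commuting $H$ past $X_\pm$ gives, modulo $\mathcal E$,

$$X_+y_+\equiv pH\xi,\qquad X_-y_-\equiv\bar pH\xi,\qquad X_\pm y_\mp\equiv H\xi,\qquad Hy_\pm\equiv\pm y_\pm .$$

Consequently, modulo $\mathcal E$,

$$X_+\eta_+\equiv3pH\xi,\quad X_-\eta_-\equiv-3\bar pH\xi,\quad X_-\eta_+\equiv-X_+\eta_-\equiv3H\xi-2x_0,\quad H\eta_\pm\equiv2y_\pm.\tag{19}$$

Substituting (18) and (19) into $2H\xi=[X_+,X_-]\xi$ gives $2\mu H\xi\equiv-6\mu H\xi+4x_0$. That is,

$$\mu H\xi\equiv\tfrac12x_0\pmod{\mathcal E}.\tag{20}$$

Let $\mathcal F=\mathcal E+\mathbb Cx_0$. By (19) and (20), $H\xi\in\mathcal F$, and $X_+$ maps sections of $\mathcal E$ into $\mathcal F$. Modulo $\mathcal F$, (20) gives $\mu X_+H\xi\equiv\frac12y_+$, while (18) and (19) give $\mu HX_+\xi\equiv2y_++2py_-$.

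Since $[H,X_+]\xi=X_+\xi\in\mathcal F$, it follows that $\frac32y_++2py_-\in\mathcal F$. This contradicts the independence of $\xi,x_0,\eta_\pm,y_\pm$. Therefore $n\ge7$. $\square$
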